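# Evaluating Stability to Dataset Shift at the Optimal Nuisance Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Before a model is deployed, one would like a confidence interval for its risk under the worst shift in a chosen conditional distribution. Subbaswamy, Adams and Saria gave such an interval when the conditional loss has a density and two nuisance functions converge uniformly faster than $N^{-1/3}$. We determine the rates that are needed. By adding noise at several levels and extrapolating to zero noise, we obtain $\sqrt N$ inference from an $L_p$ regression error of $o(N^{-1/4-1/(2ps)})$ and an excess quantile loss of $o(N^{-1/2})$. Here $s$ measures the regularity of the conditional loss near its quantile. For smooth densities, a mean-square rate arbitrarily close to $N^{-1/4}$ therefore suffices. Discrete variables and exact ties are covered with no residual bias. A second estimator needs no quantile regression and allows $o(N^{1-1/s})$ strata. Lower bounds show that all three exponents are optimal.

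## 1 Introduction

A diagnostic model may be moved to a hospital that sees similar patients but orders tests differently. A reviewer then wants to know how badly it could perform if test ordering changes while the patient population stays fixed.

Subbaswamy, Adams and Saria (2021), henceforth SAS, expressed this question as a worst-case risk. Their debiased estimator uses a regression of the loss on the covariates and a conditional quantile of that regression. Their main theorem states asymptotic normality when both are estimated at rate $o(N^{-1/3})$ in supremum norm, under a density condition.

These conditions are restrictive in three ways. Flexible learners usually come with mean-square guarantees rather than uniform ones. The density condition fails when the shifted variable is discrete, as a test order is, and the remedy in SAS changes the estimand. Finally, conditional quantiles cannot be learned quickly when the population is finely stratified.

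Later work relaxes some of these conditions in related problems. Kallus (2022) needs a uniform rate of $o(N^{-1/4})$ when the quantile is a scalar. Whitehouse et al. (2025) allow ties and mean-square errors for functionals with no quantile constraint. When the density at the threshold is positive and bounded, they need the rate $o(N^{-3/8})$.

**Contributions:** First, we prove asymptotic normality for the full conditional problem at the regression rate $o(N^{-1/4-1/(2ps)})$ in $L_p$, with ties allowed (Theorem 1). For $p=2$, the exponent falls from $3/8$ toward $1/4$ as the density becomes smoother. Second, we remove the quantile regression for stratified populations, obtaining inference even when stratum quantiles can be learned only at rates near $N^{-1/(2s)}$ (Theorem 2). Third, we prove that no estimator improves these exponents (Theorem 4).

## 2 Methods

### 2.1 Defining the Worst-Case Risk

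We observe i.i.d. records $O_1,\dots,O_N$. Each contains immutable variables $Z$, mutable variables $W$, and the loss $\ell$ of a fixed model, with $E\ell^2<\infty$. Fix $\alpha\in(0,1)$ and put $\tau=1-\alpha$. Let $\mu_0=E[\ell\mid W,Z]$, and let $\eta_0(Z)$ be the lower $\alpha$-quantile of $\mu_0$ given $Z$. The **worst-case risk** of SAS is

$$R=\sup\Big\{\tfrac1\tau E[h\mu_0]:\ 0\le h(W,Z)\le1,\ E[h\mid Z]=\tau\Big\}=E\Big[\eta_0+\tfrac1\tau(\mu_0-\eta_0)_+\Big].$$

An optimal selector $h_0$ equals $1$ where $\mu_0>\eta_0$ and $0$ where $\mu_0<\eta_0$. On ties it equals

$$\frac{\tau-P(\mu_0>\eta_0\mid Z)}{P(\mu_0=\eta_0\mid Z)}.$$

Define

$$\psi_0=\eta_0+h_0(\ell-\eta_0)/\tau,\qquad \sigma^2=\operatorname{Var}\psi_0 .$$

Then $E\psi_0=R$. Without ties, $\psi_0-R$ is the influence function in SAS.

### 2.2 Smoothing the Risk

Let $U\sim\mathrm{Unif}[-1,1]$ be independent of the data. For $b>0$, put $\phi_b(x)=E(x+bU)_+$. Its derivative $h_b(x)$ is $(x+b)/(2b)$ clipped to $[0,1]$. For square-integrable $\mu(W,Z)$ and $\eta(Z)$, define

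$$\mathcal L_b(\mu,\eta)=E\Big[\eta+\tfrac1\tau\phi_b(\mu-\eta)\Big],\qquad R_b=\inf_\eta\mathcal L_b(\mu_0,\eta),$$

$$\mathcal E_b(\mu,\eta)=\mathcal L_b(\mu,\eta)-\inf_{\eta'}\mathcal L_b(\mu,\eta').$$

The quantity $\tau\mathcal E_b$ is the excess pinball loss of $\eta$ in the ordinary $\alpha$-quantile regression of $\mu+bU$ on $Z$. Writing $h=h_b(\mu-\eta)$, the debiased score for $R_b$ is

$$\psi_b(O;\mu,\eta)=\eta+\frac{\phi_b(\mu-\eta)+h(\ell-\mu)}{\tau}=\eta+\frac{h(\ell-\eta)+bh(1-h)}{\tau}.\tag{1}$$

### 2.3 Estimating the Worst-Case Risk

A large $b$ protects the score from regression error but moves $R_b$ away from $R$. We cancel this displacement by extrapolation. Given an order $s>1$, let $m=\lceil s\rceil$ and $c_j=(-1)^{j-1}\binom mj$. Every polynomial $\Pi$ of degree below $m$ satisfies

$$\sum_{j=1}^m c_j\Pi(jb)=\Pi(0).\tag{2}$$

Split the data into a fixed number $K\ge2$ of equal folds $I_k$.

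> **Algorithm 1: Extrapolated Sampler.** For each $k$:
> 1. Fit $\hat\mu_k$ using the data outside $I_k$.
> 2. For $j=1,\dots,m$, fit $\hat\eta_{kj}$ outside $I_k$ by quantile regression of $\hat\mu_k+jbU$ on $Z$.
> 3. For $i\in I_k$, set $\hat\psi_i=\sum_jc_j\psi_{jb}(O_i;\hat\mu_k,\hat\eta_{kj})$.
>
> Return the sample mean $\hat R$ and sample variance $\hat\sigma^2$ of the $\hat\psi_i$.

For discrete $Z$, we can select points by rank instead and extrapolate in the rank as well. Call the points of one fold in one stratum a *cell*.

> **Algorithm 2: Stratified Sampler.** Fit $\hat\mu_k$ as above and draw independent copies $U_i$ of $U$. In each cell, with $n$ points:
> 1. Put $r_l=\lfloor\alpha n\rfloor+l\lceil\sqrt n\rceil$ for $0\le l<m$.
> 2. With $B_l\sim\mathrm{Beta}(r_l,n-r_l)$, solve $\sum_ld_lE[B_l^i]=\alpha^i$, $0\le i<m$, for weights $d_l$.
> 3. Let $T_{jl}$ be the sum of $\ell_i+jbU_i$ over the $n-r_l$ points with the largest $\hat\mu_k(W_i,Z_i)+jbU_i$.
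>
> Return $\tilde R=(\tau N)^{-1}\sum_{\rm cells}\sum_{j,l}c_jd_lT_{jl}$.

Appendix C shows that the weights exist once $n$ exceeds a constant $n_0(\alpha,m)$. Smaller cells are omitted.

## 3 Results

Constants $c,C>0$ depend only on $\alpha,s,L,K$ unless stated otherwise. For $\beta>0$, the $C^\beta$ norm bounds the derivatives up to order $\lceil\beta\rceil-1$ and the Hölder constant of the last one, with exponent $\beta+1-\lceil\beta\rceil$. The $C^0$ norm is the supremum norm.

### 3.1 Inference with Black-Box Learners

**Assumption 1.** For some $s>1$ and $L\ge1$, one of the following holds.

- **(M)** $P(0<|\mu_0-\eta_0|\le t)\le Lt^{s-1}$ for all $t>0$.
- **(S)** $s\ge2$, and for almost every $z$, the law of $\mu_0$ given $Z=z$ has a density $f_z\le L$. Within distance $1/L$ of $\eta_0(z)$, we have $f_z\ge1/L$ and $\|f_z\|_{C^{s-2}}\le L$.
- **(B)** $s\ge2$ and $W$ is binary. Given $\pi=P(W=1\mid Z)$, the contrast $\omega=\mu_0(1,Z)-\mu_0(0,Z)$ has a density whose $C^{s-2}$ norm on $[-1/L,1/L]$ is at most $L$.

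We take $p=2$. If $s\ge2$ and $\mu_0$ has conditional densities $f_z\le L$, we also allow any $p\in(2,\infty]$.

**Assumption 2.** Let $N^{-1/2}\le\delta_N=o(N^{-1/4-1/(2ps)})$, and use $b=\delta_N^{2/(s+2/p)}$. For every $k,j$:

- (a) $\|\hat\mu_k-\mu_0\|_p\le\delta_N$ with probability tending to one;
- (b) $\mathcal E_{jb}(\hat\mu_k,\hat\eta_{kj})=o_P(N^{-1/2})$;
- (c) $\|\hat\eta_{kj}-\eta_0\|_2=o_P(1)$.

**Remark 1 (Interpreting the assumptions).** Condition (M) puts no limit on the probability of an exact tie. It holds for every $s$, with a suitable $L$, when $W$ is discrete and distinct values of $\mu_0(\cdot,z)$ are uniformly separated. Condition (B) allows the two values to cross. Under bounded densities, (b) holds whenever $\hat\eta_{kj}$ is within $o_P(N^{-1/4})$ in $L_2$ of its own population target (Appendix B).

**Theorem 1.** *Suppose Assumption 1 holds.*

*(i) If $b\le c$ and $\|\mu-\mu_0\|_p\le b^{s/2+1/p}$, then for all $\eta_1,\dots,\eta_m$,*

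$$\Big|E\sum_jc_j\psi_{jb}(O;\mu,\eta_j)-R\Big|\le C\Big(b^s+\max_j\mathcal E_{jb}(\mu,\eta_j)\Big).$$

*(ii) If Assumption 2 also holds, then*

$$\hat R-R=\frac1N\sum_i\{\psi_0(O_i)-R\}+o_P(N^{-1/2}),\qquad\hat\sigma^2\to_P\sigma^2 .$$

*In particular, $\sqrt N(\hat R-R)/\hat\sigma\rightsquigarrow\mathcal N(0,1)$ when $\sigma>0$.*

The usual Wald interval is therefore asymptotically exact, and extrapolation adds no asymptotic variance.

**Remark 2 (Comparison with SAS).** We read the density condition of SAS as including a uniform upper bound. Then (M) holds with $s=2$. Their assumptions imply ours with $p=\infty$ and *the same fitted functions*, even after replacing $N^{-1/3}$ by $N^{-1/4}$ (Appendix B). Under (S) or (B) with $s\ge3$, their regression rate suffices in $L_2$. If either condition holds for every $s$, any $L_2$ rate $N^{-1/4-\epsilon}$ suffices. We also need only two moments of the loss.

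### 3.2 Inference Without Quantile Regression

With $M$ equally likely strata, empirical quantiles typically have excess loss of order $M/N$. Assumption 2(b) then requires $M=o(\sqrt N)$. Algorithm 2 goes further. In the next theorem, $P$ may change with $N$.

**Theorem 2.** *Let $0\le\ell\le1$, and let (S) hold with fixed $s,L$. Let $Z$ be discrete, with $n_*:=N\min_zP(Z=z)\ge N^\xi$ for some fixed $\xi>0$. Choose $\delta_N$ and $b$ as in Assumption 2 with $p=2$, and assume only part (a). Then*

$$\tilde R-R=\frac1N\sum_i\{\psi_0(O_i)-R\}+O_P(n_*^{-s/2})+o_P(N^{-1/2}).$$

*If $n_*/N^{1/s}\to\infty$, then $\sqrt N(\tilde R-R)/\sigma\rightsquigarrow\mathcal N(0,1)$, and $\sigma$ can be estimated consistently.*

This permits $M=o(N^{1-1/s})$ equally likely strata. It also applies to continuous $Z$ after binning.

**Corollary 3.** *Let $0\le\ell\le1$, and let (S) and Assumption 2(a) hold with $p=2$. Suppose $Z\in[0,1]^q$ has a density bounded below and $\eta_0$ is $\gamma$-Hölder, with*

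$$\frac{qs}{4(s-1)}<\gamma\le1.$$

*Apply Algorithm 2 to cubes of side $w$, where $N^{-(1-1/s)/q}\ll w\ll N^{-1/(4\gamma)}$. Then $\sqrt N(\tilde R-R)\rightsquigarrow\mathcal N(0,\sigma^2)$.*

For example, a Lipschitz quantile in three dimensions is covered when $s>4$. The usual nonparametric rate for that quantile is only $N^{-1/5}$.

### 3.3 Optimality

Say that a class of laws has *error at least $r$* if every estimator $T$ satisfies $P(|T-R|\ge r)\ge1/4$ for some $P$ in the class. Estimators may use all the information that defines the class.

**Theorem 4.** *Let $L\ge L_0(\alpha,s)$, $N^{-1/2}\le\delta\le c$ and $0\le\varepsilon\le c$. All losses below are binary.*

*(a) Let $s\ge2$ and $2\le p\le\infty$. There are functions $\bar\mu,\bar\eta$ and a constant $b_0(\alpha)>0$ with the following property. The laws satisfying (S), $\|\bar\mu-\mu_0\|_p\le\delta$ and $\sup_{b\le b_0}\mathcal E_b(\bar\mu,\bar\eta)\le\varepsilon$ have error at least*

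$$c\big(N^{-1/2}+\delta^{2s/(s+2/p)}+\varepsilon\big).$$

*(b) Let $s>1$ and let $W$ be binary. There is a function $\bar\mu$ for which the laws satisfying (M) and $\|\bar\mu-\mu_0\|_2\le\delta$ have error at least $c\,\delta^{2s/(s+1)}$. This holds even if the law of $(W,Z)$ is known.*

*(c) Let $s\ge2$, $0<\xi<1/s$ and $s\xi/2<\rho<1/2$. For large $N$, the laws satisfying (S) with $\lfloor N^{1-\xi}\rfloor$ equally likely strata have error at least $c_{\xi,\rho}N^{-\rho}$. This holds even if $\mu_0$ is known.*

For bounded losses and fits, the extrapolated score has bounded variance. Theorem 1(i) therefore attains the bound in (a), which is the minimax rate. It also attains the term in (b). Part (c) shows that the exponent $1-1/s$ in Theorem 2 cannot be raised.

## 4 Related Work

**Worst-case subpopulations:** The estimand and the cross-fitted design come from SAS, who build on Chernozhukov et al. (2018) and Jeong and Namkoong (2020). Li et al. (2024) treat $Z=\emptyset$ at rate $N^{-1/3}$ and dispute parts of the proof in SAS. Our arguments do not use that proof. Kallus (2022) treats the analogous functional of a treatment effect.

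**Nonsmooth functionals:** Condition (M) follows Luedtke and van der Laan (2016). Under a density version of it, Whitehouse et al. (2025) obtain our $p=2$ exponent for an unconstrained maximum. The conditional constraint and the gains under (S) and (B) go beyond their result. For finite $W$, the target is a conditional linear program of the kind studied by Ben-Michael (2025). His plug-in basis estimator uses uniform rates and uniqueness conditions, and he also studies entropic smoothing. Chernozhukov and Shi (2026) correct smooth functionals to higher order when a working space captures the regression error. That information is unavailable in Theorem 4(a).

**Bias correction:** SAS use jittering for discrete $W$, following Machado and Santos Silva (2005). Adding noise and extrapolating is the idea of Cook and Stefanski (1994). Bach (2021) applies Richardson extrapolation to smoothed optimization, and Levy and van der Laan (2018) use higher-order kernels for treatment-effect distributions. Lemma 5 is an inexact-oracle argument in the spirit of Devolder et al. (2014). The smoothing in Appendix C resembles that of Berthet et al. (2020). The exponent $1-1/s$ also arises for smooth functionals of Gaussian means (Koltchinskii and Zhilova, 2021).

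**Lower bounds:** We use the structure-agnostic formulation of Balakrishnan et al. (2023) and the moment-matching method of Lepski et al. (1999).

## 5 Conclusion

Regularity of the conditional loss near its quantile determines how accurate the nuisance estimates must be for a stability analysis. Extrapolation attains the optimal exponents and extends inference to ties and fine stratification. Our tuning requires a valid order $s$, and the normal limit with ties is pointwise in $P$. We have not proved optimality under (B) or in Corollary 3, and we have not studied finite-sample performance.

## Appendix A: Proof of Theorem 1

Write $D(y,x)=\phi_b(y)-\phi_b(x)-h_b(x)(y-x)$. The function $\phi_b$ is convex, and its derivative is $1/(2b)$-Lipschitz with values in $[0,1]$. Hence

$$b\{h_b(y)-h_b(x)\}^2\le D(y,x)\le\min\{|y-x|,\ (y-x)^2/(4b)\}.\tag{3}$$

The continuous function $t\mapsto E[h_b(\mu_0-t)\mid Z]$ is at least $\tau$ at $\eta_0-b$ and at most $\tau$ at $\eta_0+b$. Let $\eta_b$ be the first point of this interval at which it equals $\tau$. Then

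$$\mathcal L_b(\mu_0,\eta)-\mathcal L_b(\mu_0,\eta_b)=\tfrac1\tau E\,D(\mu_0-\eta,\mu_0-\eta_b),\tag{4}$$

so $\eta_b$ attains $R_b$.

**Lemma 5.** *Let $b\le1$, $\|\mu-\mu_0\|_p\le b^{s/2+1/p}$ and $\mathcal E=\mathcal E_b(\mu,\eta)$. Then*

$$|E\psi_b(O;\mu,\eta)-R_b|+b\|h_b(\mu-\eta)-h_b(\mu_0-\eta_b)\|_2^2\le C(b^s+\mathcal E).$$

*Proof.* Put $\Delta=\mu-\mu_0$, $x=\mu-\eta$ and $A_\pm=\tau^{-1}E\,D(x\pm\Delta,x)$.

We first show that $A_\pm\le Cb^s$. For $p=2$, this follows from (3). For $p>2$, the integrand vanishes unless $|x|\le b+|\Delta|$. If also $|\Delta|\le b$, then $|\mu_0-\eta|\le3b$, an event of probability at most $6Lb$. Hölder's inequality gives

$$\tau A_\pm\le\frac{\|\Delta\|_p^2(6Lb)^{1-2/p}}{4b}+E\big[|\Delta|1\{|\Delta|>b\}\big].$$

The first term is at most $Cb^s$. The second is zero for $p=\infty$. Otherwise it is at most $b^{1-p}\|\Delta\|_p^p\le b^{2+p(s-2)/2}\le b^s$.

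Since $\mathcal L_b$ is jointly convex, $\mu\mapsto\inf_\eta\mathcal L_b(\mu,\eta)$ is convex. The function $\mu$ is the midpoint of $\mu_0$ and $\mu+\Delta$, so

$$2\{\mathcal L_b(\mu,\eta)-\mathcal E\}\le R_b+\mathcal L_b(\mu+\Delta,\eta).$$

Also, $\mathcal L_b(\mu_0,\eta)+\mathcal L_b(\mu+\Delta,\eta)-2\mathcal L_b(\mu,\eta)=A_++A_-$. Together these give

$$0\le\mathcal L_b(\mu_0,\eta)-R_b\le2\mathcal E+A_++A_-.\tag{5}$$

By (1), $E\psi_b=\mathcal L_b(\mu_0,\eta)-A_-$, which proves the bias bound.

By (3), $b\|h_b(\mu-\eta)-h_b(\mu_0-\eta)\|_2^2\le\tau A_-$. By (3)–(5), $b\|h_b(\mu_0-\eta)-h_b(\mu_0-\eta_b)\|_2^2\le C(b^s+\mathcal E)$. The triangle inequality finishes the proof. ∎

Let $Q_{z,b}$ be the quantile function of $\mu_0+bU$ given $Z=z$. The standard variational formula for a tail integral gives

$$V_z(b,u):=\int_u^1Q_{z,b}=\min_t\big\{(1-u)t+E[(\mu_0+bU-t)_+\mid Z=z]\big\}.$$

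In particular, $\tau R_b=EV_Z(b,\alpha)$ and $\tau R=EV_Z(0,\alpha)$.

**Lemma 6.** *Under Assumption 1, $|\sum_jc_jR_{jb}-R|\le Cb^s$ for $b\le c$. Under (S), there are polynomials $\Pi_z$ of total degree below $m$, with coefficients bounded by $C$, such that for $b+|v|\le c$,*

$$|V_z(b,\alpha+v)-V_z(0,\alpha)+v\eta_0(z)-\Pi_z(b,v)|\le C(b+|v|)^s.\tag{6}$$

*Proof.* Condition on $Z=z$. Put $X=\mu_0-\eta_0$ and $G(t)=\tau t+E[(X-t)_+-X_+]$. This function is convex, nonnegative and 1-Lipschitz, with $G(0)=0$. We have

$$V_z(b,\alpha+v)=V_z(0,\alpha)-v\eta_0+\Gamma(b,v),\qquad\Gamma(b,v)=\min_t\{EG(t-bU)-vt\}.$$

*Case (S).* Here $G'(0)=0$ and $G''(t)=f_z(\eta_0+t)$. For small $b+|v|$, the lower bound on $f_z$ places the minimizer in $|t|\le b+L|v|$. If $s=2$, then $|\Gamma|\le C(b+|v|)^2$, and we take $\Pi_z=0$.

If $s>2$, let $\tilde G$ be the Taylor polynomial of $G$ at zero of degree $m-1$. Near zero, $|G(t)-\tilde G(t)|\le C|t|^s$. The coefficients of $\tilde G$ are bounded, and $\tilde G''\ge1/(2L)$ on a fixed neighborhood of zero.

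For small $(b,v)$, the polynomial $H(b,v,t)=E\tilde G(t-bU)-vt$ therefore has a unique critical point $t^*$ near zero, and $|t^*|\le|b|+2L|v|$. Comparing the two minima over this interval gives

$$|\Gamma(b,v)-H(b,v,t^*)|\le C(b+|v|)^s.$$

Since $\partial_t^2H\ge1/(2L)$, the implicit function theorem shows that $H(b,v,t^*(b,v))$ has derivatives up to order $m$ bounded by $C$. Take $\Pi_z$ to be its Taylor polynomial of degree $m-1$. This proves (6), with $\Pi_z(0,0)=0$. Set $v=0$, apply (2), and average over $z$.

*Case (M).* Put $p_+=\tau-P(X>0)\ge0$, $p_-=P(X\ge0)-\tau\ge0$, and $G^0(t)=p_+t_++p_-(-t)_+$. Expanding the positive parts gives

$$0\le G(t)-G^0(t)\le|t|\,P(0<|X|\le|t|).$$

By homogeneity, $\min_tEG^0(t-bU)=b\kappa(z)$, where $\kappa(z)$ depends only on $p_\pm$. A minimizer lies in $[-b,b]$. Hence

$$0\le\Gamma(b,0)-b\kappa(z)\le2b\,P(0<|X|\le2b\mid Z=z).\tag{7}$$

Since $m\ge2$, identity (2) removes the linear term. By (M), the remainder averages to at most $Cb^s$.

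*Case (B).* Inequality (7) still holds, and $\kappa$ depends only on $\pi$ and the sign of $\omega$. By scaling, $\Gamma(b,0)-b\kappa=b\,\Xi(\omega/b,\pi)$ for a bounded function $\Xi$. By (7), $\Xi(y,\pi)=0$ for $|y|>2$. If $f(\cdot\mid\pi)$ is the conditional density of $\omega$, then

$$E[\Gamma(b,0)\mid\pi]=bE[\kappa\mid\pi]+b^2\int_{-2}^2\Xi(y,\pi)f(by\mid\pi)\,dy.$$

Taylor expansion of $f$ writes this as a polynomial in $b$ of degree below $m$ with no constant term, plus $O(b^s)$. Apply (2) and average. ∎

**Proof of Theorem 1.** Part (i) follows from Lemma 5 at the levels $jb$ and Lemma 6.

For (ii), note that $b^s=o(N^{-1/2})$ and $b\ge N^{-1/2}$. Given the training data, part (i) shows that each fold has bias $o_P(N^{-1/2})$.

We claim that $h_b(\mu_0-\eta_b)\to h_0$ almost surely as $b\to0$. Off the tie set, this follows from $|\eta_b-\eta_0|\le b$. On the tie set, $h_b(\mu_0-\eta_b)$ is a function of $Z$. The identity $E[h_b(\mu_0-\eta_b)\mid Z]=\tau$ and conditional dominated convergence force its limit to be $h_0$.

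Write $\hat\eta=\hat\eta_{kj}$ and $\hat h=h_{jb}(\hat\mu_k-\hat\eta)$. Since $(b^s+\mathcal E_{jb})/b=o_P(1)$, Lemma 5 and the claim give $\|\hat h-h_0\|_2=o_P(1)$. By (1),

$$\psi_{jb}-\psi_0=(\hat\eta-\eta_0)(1-\hat h/\tau)+(\hat h-h_0)(\ell-\eta_0)/\tau+O(b).$$

The first term tends to zero in $L_2$ by Assumption 2(c). For the second, $|\eta_0|\le E[|\mu_0|\mid Z]/\min(\alpha,\tau)$, so $\ell-\eta_0\in L_2$. As $\hat h-h_0$ is bounded, that term also tends to zero in $L_2$.

Because $\sum_jc_j=1$, the extrapolated score converges to $\psi_0$ in $L_2$, in probability. Conditional Chebyshev's inequality in each fold gives the expansion. Conditional Markov's inequality gives $N^{-1}\sum_i(\hat\psi_i-\psi_0(O_i))^2=o_P(1)$, and hence $\hat\sigma^2\to_P\sigma^2$. ∎

## Appendix B: Verifying the Quantile Condition

Suppose $f_z\le L$. Let $\eta^*$ minimize $\mathcal L_b(\mu,\cdot)$, and put $e=\eta-\eta^*$ and $x=\mu-\eta^*$. As in (4), $\tau\mathcal E_b=E\,D(x-e,x)$. The integrand vanishes unless $|x|\le b+|e|$.

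Where also $|\Delta|\le b+|e|$, we have $|\mu_0-\eta^*|\le2(b+|e|)$. Given $Z$, this has probability at most $4L(b+|e|)$, so by (3) it contributes at most $5L\|e\|_2^2$. Where $|\Delta|>b+|e|$, we have $D\le|e|\le|\Delta|$. Thus

$$\tau\mathcal E_b\le5L\|\eta-\eta^*\|_2^2+E\big[|\Delta|1\{|\Delta|>b\}\big].\tag{8}$$

Under Assumption 2(a), the last term is at most $b^s$. This proves the claim in Remark 1.

For Remark 2, let $\eta(\hat\mu)$ be the conditional quantile of $\hat\mu$. Suppose that $\|\hat\mu-\mu_0\|_\infty$ and $\|\hat\eta-\eta(\hat\mu)\|_\infty$ are at most $b=o(N^{-1/4})$. Use $\hat\eta$ at both levels $b$ and $2b$. Each target $\eta^*$ can be chosen within $2b$ of $\eta(\hat\mu)$, so (8) gives $\mathcal E_{jb}=O(b^2)$. Also $|\hat\eta-\eta_0|\le2b$. Thus Assumption 2 holds with $s=2$ and $p=\infty$.

## Appendix C: Proofs of Theorem 2 and Corollary 3

**Weights.** As $n\to\infty$, $\sqrt n(B_l-\alpha)$ converges, with all moments, to $\mathcal N(l,\alpha\tau)$. The $i$th moment of this limit is a monic polynomial of degree $i$ in $l$. The matrix of these moments, for $0\le i,l<m$, therefore has a nonzero Vandermonde determinant. For $n\ge n_0$, the weights exist, are bounded by $C$, and satisfy

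$$\sum_ld_lE\,\Pi(B_l-\alpha)=\Pi(0)\qquad(\deg\Pi<m).\tag{9}$$

**Decomposition.** There are at most $N$ strata. By a Chernoff bound, every cell has $n\ge n_*/(2K)$ with probability tending to one. Fix a fold, and condition on its training data and on its stratum labels.

In one cell, fix $j,l$ and write $\beta=jb$, $r=r_l$ and $X_i=\mu_{0i}+\beta U_i$. Let $\Delta_i=\hat\mu_i-\mu_{0i}$. Let $\hat h_i$ indicate the selected points, and let $S$ be the sum of the $n-r$ largest $X_i$. Define

$$\Lambda=S-\sum_i\hat h_iX_i\ge0,\qquad Y=S-\sum_i(\mu_{0i}-\eta_0)_+ .$$

Then

$$T_{jl}-\tau\sum_i\psi_0(O_i)=-\Lambda+(Y-n\tau\eta_0)+\sum_i(\hat h_i-h_{0i})(\ell_i-\mu_{0i}).\tag{10}$$

Since $\sum_{j,l}c_jd_l=1$, it suffices to control the weighted sums of these three terms.

**Step 1: regression error.** For $x\in\mathbb R^n$, let $\Phi(x)$ be the expected sum of the $n-r$ largest coordinates of $x+\beta U$. This function is convex. Its partial derivatives are $\partial_i\Phi(x)=E\,h_\beta(x_i-t_{-i})$, where $t_{-i}$ is the $(n-r)$th largest of the other perturbed coordinates.

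Each $\partial_i\Phi$ is Lipschitz. It increases in $x_i$ with slope at most $1/(2\beta)$, is nonincreasing in the other coordinates, and is unchanged by a common shift. Thus, almost everywhere, the Hessian has diagonal entries at most $1/(2\beta)$, nonpositive off-diagonal entries, and zero row sums. By Gershgorin's theorem its norm is at most $1/\beta$. Consequently,

$$E_U\Lambda=\Phi(\mu_0)-\Phi(\hat\mu)-\nabla\Phi(\hat\mu)\cdot(\mu_0-\hat\mu)\le\frac1{2\beta}\sum_i\Delta_i^2 .$$

Sum over cells and average over the covariates, including the labels. The total has expectation at most $CN\delta_N^2/b=CNb^s=o(\sqrt N)$.

**Step 2: mean of $Y$.** A point at quantile level $u$ contributes to $S$ exactly when at least $r$ other points lie below it. This has probability $P(B_l\le u)$. Hence $ES=nEV_z(\beta,B_l)$, and

$$EY-n\tau\eta_0=n\{EV_z(\beta,B_l)-V_z(0,\alpha)\}.\tag{11}$$

Since the loss is bounded, (6) extends to all $v\in[-\alpha,\tau]$ after increasing $C$. Also $E|B_l-\alpha|^s\le Cn^{-s/2}$. By (2) and (9), the weighted sum of (11) over $j,l$ is at most $Cn(b^s+n^{-s/2})$ in absolute value. The total over cells is $O(Nb^s+Nn_*^{-s/2})$.

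**Step 3: variance of $Y$.** Now let $t_{-i}$ be the $(n-r)$th largest of the other $X$'s. Up to a term that does not depend on point $i$, $Y$ equals $(X_i-t_{-i})_+-(\mu_{0i}-\eta_0)_+$. This difference is at most $\beta+|t_{-i}-\eta_0|$ in absolute value.

Condition (S) and boundedness give $|Q_{z,\beta}(u)-\eta_0|\le\beta+C|u-\alpha|$ for all $u$. It follows that $E(t_{-i}-\eta_0)^2\le C(b^2+1/n)$. The Efron–Stein inequality yields $\operatorname{Var}Y\le Cn(b^2+1/n)$. The cells of the fold are conditionally independent, so their centered total is $o_P(\sqrt N)$.

**Step 4: outcome noise.** Given the covariates and the $U_i$, the last term of (10) is a sum of independent centered variables. Its variance is at most $\sum_i|\hat h_i-h_{0i}|$. Moreover,

$$\sum_i|\hat h_i-h_{0i}|\,|\mu_{0i}-\eta_0|=\sum_i(h_{0i}-\hat h_i)(\mu_{0i}-\eta_0)\le(n-r)\eta_0-Y+\Lambda+n\beta.$$

Use (11) and $|V_z(\beta,u)-V_z(0,\alpha)|\le\beta+|u-\alpha|$. The right side has expectation at most $C(nb+\sqrt n)+E\Lambda$, which totals $o(N)$.

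For any $\lambda>0$, the expected number of points with $|\mu_{0i}-\eta_0|\le\lambda$ is at most $2L\lambda N$. Therefore the total of $|\hat h_i-h_{0i}|$ is $o_P(N)$, and the noise term is $o_P(\sqrt N)$. This proves the expansion.

**Normality and variance estimation.** The variable $\psi_0$ is bounded. By (S), $\sigma^2\ge\tau^{-2}E\operatorname{Var}\{(\mu_0-\eta_0)_+\mid Z\}\ge c$. Lindeberg's theorem applies.

To estimate $\sigma^2$, let $\hat\eta$ be the empirical $\alpha$-quantile of $\hat\mu_k$ in each cell, clipped to $[0,1]$. Take the sample variance of $\hat\eta+1\{\hat\mu_k>\hat\eta\}(\ell-\hat\eta)/\tau$.

To see consistency, fix a small $\lambda>0$. Suppose at most a fraction $\lambda$ of a cell has $|\Delta_i|>\lambda$. Then $\hat\eta$ lies within $\lambda$ of the interval between the empirical $(\alpha\pm\lambda)$-quantiles of $\mu_0$. By Markov's inequality, the remaining cells hold $o_P(N)$ points. Thus $N^{-1}\sum_i(\hat\eta-\eta_0)^2=o_P(1)$. The density bound then gives convergence of these scores to $\psi_0$ in empirical mean square. ∎

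**Proof of Corollary 3.** Treat the cube label as immutable and $(W,Z)$ as mutable. The quantile $\eta'$ of a cube lies between the infimum and supremum of $\eta_0$ on that cube. Hence $|\eta'-\eta_0|=O(w^\gamma)$.

For small $w$, the mixture of the $f_z$ over a cube satisfies (S) with constant $2L$. The new target exceeds $R$ by $\tau^{-1}EG_Z(\eta'-\eta_0)=O(w^{2\gamma})=o(N^{-1/2})$. Its influence function converges in $L_2$ to $\psi_0-R$. Finally, $n_*\gtrsim Nw^q\gg N^{1/s}$, so Theorem 2 applies. ∎

## Appendix D: Proof of Theorem 4

We use the usual reduction to testing. Suppose two priors give sample laws with total variation distance tending to zero, and $R$ concentrates within $o(r)$ of two values that are $r$ apart. Then the class eventually has error at least $r/4$.

**Lemma 7.** *Under $P_0$, let $\iota(O)$ be uniform on $\{1,\dots,M\}$, and let $E_0[g\mid\iota]=0$. Define $dP_\theta=(1+\theta_\iota g)\,dP_0$. Draw the coordinates of $\theta$ independently from $\nu$ or from $\nu'$. Suppose these priors share their first $J\ge1$ moments, and that $|\theta_\iota g|\le\zeta\le1$ under both.*

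*Then the two mixtures of $P_\theta^N$ are within $N^2/M$ in total variation. If $\lambda=2\zeta^2N/M\le1$, they are also within $Me^{-N/(3M)}+M\lambda^{(J+1)/2}$.*

*Proof.* The labels have the same law under both mixtures. Given the labels, each mixture factors over groups with a common label. For a group of $n$ points, the difference of densities is

$$\sum_{A\subseteq\{1,\dots,n\},\ |A|>J}\big(E_\nu\theta^{|A|}-E_{\nu'}\theta^{|A|}\big)\prod_{i\in A}g(O_i).$$

It vanishes for $n\le1$, so the collision probability gives the first bound. The summands are orthogonal. For $n\le2N/M$, the squared $L_2$ norm is therefore at most $4\sum_{i>J}\lambda^i/i!\le4\lambda^{J+1}$. Sum the resulting total variation bounds over groups, and use a Chernoff bound for the group sizes. ∎

Throughout, $\ell$ is Bernoulli with mean $\mu_0$. For (a) and (c), start with independent uniform variables $W_1,W_2,Z$ on $[0,1]$, and put

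$$\bar\mu=\tfrac14+\tfrac12W_1,\qquad\bar\eta=\tfrac14+\tfrac\alpha2,\qquad a=\tfrac12\min(\alpha,\tau),\qquad b_0=a/4 .$$

Under this covariate law, $\mathcal E_b(\bar\mu,\bar\eta)=0$ for all $b\le b_0$. For (a), it suffices to prove each of the three terms separately.

**(a), sampling term.** Compare $\mu_0=\bar\mu$ with $\mu_0=\bar\mu+cN^{-1/2}$. The targets differ by $cN^{-1/2}$, and the sample Kullback–Leibler divergence is $O(c^2)$. Le Cam's two-point bound applies.

**(a), regression term.** Let $\chi$ be smooth and $[0,1]$-valued, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Put $u=\delta^{2/(s+2/p)}$ and $t=cu^{s/2}$.

Divide the range of $W_2$ into $M$ equal intervals, labeled by $\iota$. Let $\varsigma=\pm1$ indicate the half of the interval containing $W_2$. Set

$$\mu_0=\bar\mu+\theta_\iota\,\varsigma\,\chi\big((\bar\mu-\bar\eta)/u\big).$$

Compare $\theta=0$ with independent fair signs $\theta_\iota=\pm t$. Then $\|\mu_0-\bar\mu\|_p\le t(4u)^{1/p}\le\delta$.

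Every sign pattern gives the same law of $\mu_0$. Let $F_\lambda$ be the inverse of $v\mapsto v+\lambda\chi(v)$, and put $\lambda=t/u\le c$. The density of $\mu_0$ at $\bar\eta+uv$ is $F_\lambda'(v)+F_{-\lambda}'(v)$. This is smooth in $(\lambda,v)$, even in $\lambda$, and equal to $2$ at $\lambda=0$. It is therefore $2+O(\lambda^2)$ in every fixed $C^i$ norm in $v$. In the original variable, the perturbation has $C^{s-2}$ norm $O(\lambda^2u^{2-s})=O(c^2)$. Thus (S) holds.

The quantile remains $\bar\eta$, and $\tau R$ increases by

$$2\int_{\mathbb R}\Big\{\frac{(x+t)_++(x-t)_+}{2}-x_+\Big\}dx=t^2=c^2\delta^{2s/(s+2/p)}.$$

Apply Lemma 7 with

$$g=\frac{\varsigma\,\chi((\bar\mu-\bar\eta)/u)\,(\ell-\bar\mu)}{\bar\mu(1-\bar\mu)},$$

and let $M\to\infty$ with $N$ fixed.

**(a), quantile term.** Keep $\mu_0=\bar\mu$, and let $\iota$ label $M$ equal intervals of $Z$. Give $W_1$ the conditional density $1+\theta_\iota g$, where $g=(1_{[1-a,1]}-1_{[0,a]})/a$.

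For $|\theta_\iota|\le a/4$, the conditional $\alpha$-quantile of $W_1$ is $\alpha+\theta_\iota$. The density of $\mu_0$ equals $2$ within $3a/8$ of its quantile, so (S) holds and $G(x)=x^2$ there. It follows that $\tau\mathcal E_b(\bar\mu,\bar\eta)=E\theta_\iota^2/4$ for $b\le b_0$. Direct integration gives constants $A_0,A_1$ with

$$\tau R=\frac1M\sum_\iota\big(A_0+A_1\theta_\iota-\theta_\iota^2/4\big).\tag{12}$$

Compare $\theta=0$ with fair signs $\theta_\iota=\pm2\sqrt{\tau\varepsilon}$. The excess loss is at most $\varepsilon$. As $M\to\infty$, the targets concentrate at values that are $\varepsilon$ apart. Lemma 7 completes (a).

**(b).** Let $W$ be a fair coin independent of $Z\sim\mathrm{Unif}[0,1]$. Put $\bar\mu=1/2$ and $u=\delta^{2/(s+1)}$. With $\iota$ labeling $M$ equal intervals of $Z$, set

$$\mu_0=\tfrac12+\theta_\iota(2W-1)1\{Z\le u^{s-1}\}.$$

Compare $\theta=0$ with fair signs $\theta_\iota=\pm u$. Under the second prior, $\|\mu_0-\bar\mu\|_2^2=u^{s+1}=\delta^2$. The distance $|\mu_0-\eta_0|$ is either $0$ or $2u$, and is nonzero with probability at most $u^{s-1}$. Hence (M) holds.

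The target increases by $u^s\min(1,\alpha/\tau)$. Apply Lemma 7 with $g=4(2W-1)1\{Z\le u^{s-1}\}(\ell-\frac12)$, and let $M\to\infty$.

**(c).** Use the family from (12), now with $Z=\iota$ and $M=\lfloor N^{1-\xi}\rfloor$. Put $t=N^{-\rho/s}$. Let $\varphi$ be smooth and supported in $[-\frac12,\frac12]$, with $\varphi(0)=1$. Take the known regression function to be

$$\mu_0=\bar\mu+c\,t^{s-1}\varphi'\big((W_1-\alpha)/t\big).$$

For small $c$, its derivative in $W_1$ lies in $[\frac14,\frac34]$ and has bounded $C^{s-2}$ norm. The derivative of its inverse therefore also has bounded $C^{s-2}$ norm and is bounded below. Thus (S) holds. Each summand of (12) gains the term $-c\,t^s\varphi(\theta_\iota/t)$.

Fix $J\ge2$. Let $\nu$ and $\nu'$ put mass $2^{-J}\binom{J+1}{i}$ at $it$, for even and odd $i\in\{0,\dots,J+1\}$ respectively. Their first $J$ moments agree. The two prior means of $R$ consequently differ by $c\,2^{-J}t^s/\tau$.

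Under either prior, the standard deviation of $R$ is $O(t/\sqrt M)=O(N^{-1/2})=o(t^s)$. In Lemma 7, $\lambda=O(N^{\xi-2\rho/s})$, and this exponent is negative. A sufficiently large fixed $J$ therefore makes the total variation distance tend to zero. Since $t^s=N^{-\rho}$, the result follows. ∎
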